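\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\MSPE}{\mathrm{MSPE}}
\newcommand{\AMSPE}{\mathrm{AMSPE}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal Prediction in the Transformed Fay-Herriot Model\\ with Measurement Error in Covariates}
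\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skewed small area quantities are commonly modeled on the logarithmic scale, often with covariates that are themselves survey estimates. We determine how well such quantities can be predicted on the original scale when the true covariates are fixed and unknown. The benchmark is an oracle that may use the Bayes predictor for any covariate distribution and any model parameters. For $m$ areas with bounded log-covariates and unequal variances, we construct a predictor whose average mean squared prediction error (MSPE) exceeds that of the oracle by at most $m^{-1}\exp\{C\sqrt{\log m/\log\log m}\}$. For large $m$, it improves on every multiple of the direct estimator by a fixed margin. We prove a lower bound of the same form for every pattern of variances. Thus no predictor has an excess of order $m^{-1}$, or of order $m^{-1}$ times a power of $\log m$. With one covariate and equal variances, we find the exact minimax order, $m^{-1}k^{1/4}\exp(2a\sqrt{k})$, where $a$ and $k\sim\log m/\log\log m$ are explicit. A special case gives the minimax regret for empirical Bayes estimation of lognormal means.
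\end{abstract}

\section{Introduction}\label{sec:intro}

Many quantities published for small areas, such as payrolls, harvests and public employment, are positive and right skewed. Since \citet{fay1979}, the usual practice has been to fit an area-level model to the logarithms of the direct estimates and then transform back. The most useful covariate often comes from another survey and has its own sampling error. \citet{mgs2021} brought these two features together in a logarithmic model with functional measurement error, and proposed an empirical Bayes (EB) predictor for it. We ask what the best prediction in this model is, and how fast it can be approached as the number of areas grows.

\subsection{A Motivating Example}\label{sec:example}

In simulations, including one based on the Census of Governments, \citet{mgs2021} found that their EB predictor can lose to the direct estimator. They suggested two remedies: reducing the bias of the parameter estimators, or estimating the true covariates.

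The first remedy cannot be enough. Take their values $\beta=3$, $\sigma_\nu^2=2$ and $\Sigma_i=2$, let the sampling variance be $\psi_i=2$, and suppose that all parameters are known. In units of $E(Y_i^2)$, the direct estimator has MSPE $50.2$ and their predictor has MSPE $105.4$; see Eq.~(\ref{eq:mspe}). The later unbiased predictor of \citet{mgs2023} has MSPE $3.6$. This is still well above $0.86$, the value reached by multiplying the direct estimator by a constant. We therefore pursue the second remedy. The individual covariates cannot be estimated consistently, but their distribution across areas can be learned.

\subsection{Our Contribution}\label{sec:contribution}

We measure a predictor by its regret, the amount by which its average MSPE exceeds that of an oracle. The oracle knows the true covariates and parameters, and picks the best member of a class that contains the Bayes predictor of every structural model with bounded covariates. Write $\ell_m=\log m/\log\log m$.

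First, for any fixed number of covariates and unequal variances, we construct a predictor with regret at most $m^{-1}\exp(C\sqrt{\ell_m})$ (Theorem~\ref{thm:upper}). For large $m$, it improves on all the predictors in Sec.~\ref{sec:example}, uniformly in the true covariates (Corollary~\ref{cor:direct}). Second, for every pattern of variances, every predictor has worst-case regret at least $m^{-1}\exp(c\sqrt{\ell_m})$, even if the parameters are known (Theorem~\ref{thm:lower}). Third, with one covariate and equal variances, we determine the minimax regret up to a constant factor and attain it without knowing the parameters (Theorem~\ref{thm:exact}).

This rate arises from the transformation and the measurement error together. With exact covariates, parameter estimation adds $O(m^{-1})$ to the MSPE \citep{slud2006}. Without the transformation, learning the distribution of bounded normal means costs $m^{-1}\ell_m^2$ \citep{pw2021,cw2026}. With both, $m$ times the cost exceeds every power of $\log m$.

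Sec.~\ref{sec:model} gives the model and the oracle. Sec.~\ref{sec:general} proves the two general bounds, and Sec.~\ref{sec:exact} proves the exact order. Sec.~\ref{sec:dis} discusses limitations and open questions.

\subsection{Prior Work}\label{sec:prior}

\citet{ybarra2008} introduced functional measurement error into the Fay-Herriot model, and \citet{bell2019} compared their predictor with those of a normal structural model and a naive model. \citet{tork2015} used James--Stein estimates of the covariates in a unit-level model. \citet{datta2018} built prediction intervals when the covariate distribution is unknown. For the logarithmic model, the closest papers are \citet{mgs2021} and \citet{mgs2023}. These works study particular procedures, and we know of no earlier lower bound over all predictors in this model.

Our oracle follows the compound decision theory of \citet{robbins1951}; see also \citet{jz2009}. For normal means with a bounded prior, \citet{pw2021} proved that the total regret is at least of order $\ell_m^2$, and \citet{cw2026} matched this bound. \citet{kpt2026} obtained the order $\ell_m^{r+1}$ for the $r$-th power of the mean. For the exponential of the mean, their Theorem~3 gives the upper bound $m^{o(1)}$ and leaves the rate undetermined. Corollary~\ref{cor:means} determines it.

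We borrow several tools. The weighted orthogonal polynomials of Sec.~\ref{sec:exact}, and the bound on their recurrence coefficients, are from \citet{cw2026}. The weights in Sec.~\ref{sec:agg} combine the product update of \citet{cms2007} with the half-linearized loss of $Q$-aggregation \citep{drz2012}. Lemma~\ref{lem:net} uses moment matching as in \citet{gv2001}. As in \citet{pw2021}, the lower bound perturbs one prior in many directions at once.

\section{Area-Level Logarithmic Model and the Oracle}\label{sec:model}

For $i=1,\ldots,m$, let $Y_i=\exp(\theta_i)$ be the quantity of interest and $y_i=\exp(z_i)$ its direct estimator. Let $\bW_i\in\mathbb{R}^p$ be the true log-covariates, which are fixed and unknown. We use the model that \citet{mgs2021} state and simulate, with an intercept allowed:
\begin{equation}\label{eq:model}
z_i=\theta_i+e_i,\qquad \theta_i=\mu(\bW_i)+\nu_i,\qquad \bw_i=\bW_i+\boldsymbol{\eta}_i,
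\end{equation}
where $\mu(\bu)=\beta_0+\bb^\top\bu$. The errors $e_i\sim N(0,\psi_i)$, $\nu_i\sim N(0,\sigma_\nu^2)$ and $\boldsymbol{\eta}_i\sim N_p(\boldsymbol{0},\Sigma_i)$ are all independent. We observe $\bz_i=(z_i,\bw_i)$. The $\psi_i$ and $\Sigma_i$ are known, while $\xi=(\beta_0,\bb,\sigma_\nu^2)$ is unknown. Put
\[
v_i=\sigma_\nu^2+\psi_i,\qquad \gamma_i=\sigma_\nu^2/v_i,\qquad S_i=v_i+\bb^\top\Sigma_i\bb,\qquad \tilde\gamma_i=1-\psi_i/S_i.
\]
For a predictor $\hat Y$, write $\MSPE_i(\hat Y)=E(\hat Y_i-Y_i)^2$ and $\AMSPE(\hat Y)=m^{-1}\sum_i\MSPE_i(\hat Y)$. A \emph{rule} $d$ is a predictor of the form $d_i(\bz_i)$.

\subsection{Log-Linear and Structural Predictors}

Let $g_i=\psi_i\bb^\top\Sigma_i\bb/S_i$, and consider the log-linear rules
\[
d_i^{\xi,\lambda}=\exp\{\tilde\gamma_iz_i+(1-\tilde\gamma_i)\mu(\bw_i)+\tilde\gamma_i\psi_i/2-\lambda g_i\}.
\]
With known parameters, $\lambda=0$ gives the predictor of \citet{mgs2021}, and $\lambda=1$ gives that of \citet{mgs2023}. Tilting the model by $Y_i^2/E(Y_i^2)$ moves the mean of $\nu_i$ to $2\sigma_\nu^2$. Under the tilted law, $\log(d_i^{\xi,\lambda}/Y_i)$ is normal with mean $(2-\lambda)g_i-3\tilde\gamma_i\psi_i/2$ and variance $\tilde\gamma_i\psi_i$. Hence
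\begin{equation}\label{eq:mspe}
\MSPE_i(d^{\xi,\lambda})=E(Y_i^2)\Big[1-e^{-\tilde\gamma_i\psi_i}+e^{-\tilde\gamma_i\psi_i}\big\{e^{(2-\lambda)g_i}-1\big\}^2\Big],
\end{equation}
and the best choice is $\lambda=2$. For comparison, every constant $s$ satisfies
\begin{equation}\label{eq:direct}
E(sy_i-Y_i)^2=E(Y_i^2)\big(1-2se^{\psi_i/2}+s^2e^{2\psi_i}\big)\ge E(Y_i^2)(1-e^{-\psi_i}).
\end{equation}

In a structural model the $\bW_i$ are independent draws from a distribution $G$. The Bayes predictor is then
\begin{equation}\label{eq:bayes}
d_i^{\xi,G}(z,\bw)=e^{\gamma_iz+\gamma_i\psi_i/2}\,
\frac{\int e^{(1-\gamma_i)\mu(\bu)+Q_i(\bu)}\,dG(\bu)}{\int e^{Q_i(\bu)}\,dG(\bu)},
\end{equation}
where $Q_i(\bu)=\{z\mu(\bu)-\mu(\bu)^2/2\}/v_i+\bw^\top\Sigma_i^{-1}\bu-\bu^\top\Sigma_i^{-1}\bu/2$.

\subsection{Regret of a Predictor}

We assume three regularity conditions throughout.

\medskip
\noindent\textit{Condition 1.} $\xi\in\Theta$, a known compact subset of $\mathbb{R}\times(\mathbb{R}^p\setminus\{\boldsymbol{0}\})\times[0,\infty)$.

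\noindent\textit{Condition 2.} $|\bW_i|\le M$ for all $i$, where $M>0$ is known and $|\cdot|$ is the Euclidean norm.

\noindent\textit{Condition 3.} The $\psi_i$ and the eigenvalues of the $\Sigma_i$ lie in a fixed compact subset of $(0,\infty)$.
\medskip

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p$ and on the sets and bounds in the conditions. All statements are for $m$ larger than such a constant.

\begin{definition}\label{def:regret}
Let $\cD$ consist of the rules $d^{\xi',G}$ and $d^{\xi',2}$, where $\xi'\in\Theta$ and $G$ is any distribution on $\{|\bu|\le M\}$. The regret of $\hat Y$ at $\xi$ and $\bW=(\bW_1,\ldots,\bW_m)$ is
\[
\Reg(\hat Y)=\AMSPE(\hat Y)-\inf_{d\in\cD}\AMSPE(d).
\]
\end{definition}

\begin{remark}\label{rem:oracle}
If all areas have the same $(\psi_i,\Sigma_i)$, the $\AMSPE$ of a common function $d(\bz_i)$ is its Bayes risk under the empirical distribution of the $\bW_i$. The infimum above is then the smallest $\AMSPE$ over all such functions. For any variances, if the $\bW_i$ are drawn from $G$, the expected infimum is at most the Bayes risk. So an upper bound on the regret also bounds the excess over the Bayes risk in every structural model.
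\end{remark}

\subsection{A One-Dimensional Form of the Model}\label{sec:line}

Let $\bn=\bb/|\bb|$, and suppose that $\bW_i=t_i\bn$ with $|t_i|\le M$. This is no restriction when $p=1$. Define
\begin{gather*}
\kappa_i^2=\frac{|\bb|^2}{v_i}+\bn^\top\Sigma_i^{-1}\bn,\qquad
U_i=\frac1{\kappa_i}\Big\{\frac{|\bb|(z_i-\beta_0)}{v_i}+\bn^\top\Sigma_i^{-1}\bw_i\Big\},\\
a_i=(1+\gamma_i)|\bb|/\kappa_i,\qquad b_i=(1-\gamma_i)|\bb|/\kappa_i.
\end{gather*}
The numbers $\kappa_i,a_i,b_i$ lie between two positive constants, and $U_i\sim N(\kappa_it_i,1)$. A covariance calculation shows that
\[
\bz_i^\perp=\big(z_i-\beta_0-|\bb|U_i/\kappa_i,\ \bw_i-\bn U_i/\kappa_i\big)
\]
is centered normal and independent of $U_i$, with a law free of $t_i$.

Let $\varphi$ be the standard normal density and $h_0,h_1,\ldots$ the Hermite polynomials orthonormal for $\varphi$. For a finite signed measure $H$ with compact support, put
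\[
L_H(x)=\int e^{x\tau-\tau^2/2}\,dH(\tau)=\sum_{j\ge0}c_j(H)h_j(x),\qquad c_j(H)=\frac{1}{\sqrt{j!}}\int\tau^j\,dH(\tau).
\]
If $\kappa_it_i$ has distribution $H$, then $U_i$ has density $L_H\varphi$, and Eq.~(\ref{eq:bayes}) becomes
\begin{equation}\label{eq:shiftbayes}
\exp\{\gamma_iz_i+(1-\gamma_i)\beta_0+\gamma_i\psi_i/2\}\,\frac{L_H(U_i+b_i)}{L_H(U_i)}.
\end{equation}
For a distribution $H$ on $[-T,T]$, we have $|(\log L_H)'|\le T$ and $e^{-T|x|-T^2/2}\le L_H(x)\le e^{T|x|}$.

Our rate is defined by
\begin{equation}\label{eq:rate}
\alpha_j(T)=\frac{(T/2)^j}{\sqrt{j!}},\qquad k_m(T)=\max\{j:\alpha_j(T)^2\ge m^{-1}\},\qquad
\rho_m(a,T)=\frac{k^{1/4}e^{2a\sqrt k}}{m},
\end{equation}
where $k=k_m(T)$. By Stirling's formula, $k_m(T)\sim\ell_m$ uniformly for $T$ in compact subsets of $(0,\infty)$. In particular, $C^k=m^{o(1)}$.

For $Z\sim N_n(\boldsymbol{0},I)$ and $A\in\mathbb{R}$, write $\|F\|_A^2=E\{F(Z)^2e^{A|Z|}\}$. Constants may also depend on $A$ and $n$.

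\begin{lemma}\label{lem:poly}
If $A\ge0$ and $P$ is a polynomial of degree at most $j$, then $\|P\|_A\le Ce^{C\sqrt j}\|P\|_{-A}$.
\end{lemma}

\begin{proof}
The recurrence $xh_l=\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}$ gives $\|Z_rP\|_0\le2\sqrt{j+1}\,\|P\|_0$ for each coordinate $Z_r$. Hence
\[
E(P^2|Z_r|^l)\le\|P\|_0\|Z_r^lP\|_0\le(2\sqrt{j+l})^l\|P\|_0^2.
\]
Now use $e^{A|Z|}\le\sum_re^{nA|Z_r|}$, expand the exponentials, and note that $(j+l)^{l/2}\le(2j)^{l/2}+(2l)^{l/2}$. This gives $\|P\|_A\le Ce^{C\sqrt j}\|P\|_0$. The claim follows because $\|P\|_0^2\le\|P\|_A\|P\|_{-A}$.
\end{proof}

\section{Upper and Lower Bounds for Arbitrary Variances}\label{sec:general}

In this section, we first construct a predictor that approaches the oracle. We then show that its rate cannot be improved, apart from the constant in the exponent.

\subsection{An Aggregated Predictor}\label{sec:agg}

Completing the square in the density of $z_i$ given $\theta_i$ yields
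\begin{equation}\label{eq:identity}
E\{Y_i\,\delta(z_i,\bw_i)\}=E\{e^{z_i-\psi_i/2}\,\delta(z_i-\psi_i,\bw_i)\}
\end{equation}
for every $\delta$ of at most exponential growth. So differences of MSPEs on the original scale have unbiased estimators that do not involve $\xi$. Their variances carry an exponential weight, which the next lemma controls.

\begin{lemma}\label{lem:var}
For $A\ge0$, all $d,d'\in\cD$ and all $i$,
\[
E\{(d_i-d_i')^2e^{A|\bz_i|}\}\le e^{C\sqrt{\ell_m}}E(d_i-d_i')^2+m^{-1}.
\]
\end{lemma}

\begin{proof}
As a function of $\bz$, each $d_i$ is a ratio $N/D$ of Laplace transforms of positive measures. These measures are supported in a ball of radius $C$ and have total mass between $c$ and $C$. Thus $N$ and $D$ lie between $ce^{-C|\bz|}$ and $Ce^{C|\bz|}$. We have $d_i-d_i'=F/(DD')$, where $F=ND'-N'D$.

Write $\bz_i$ as an affine function of a standard normal vector $Z$. Since $|\bz_i|\le C(1+|Z|)$, it is enough to prove that, for each fixed $A'\ge0$,
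\begin{equation}\label{eq:F}
\|F\|_{A'}\le e^{C\sqrt{\ell_m}}\|F\|_{-A'}+m^{-1}.
\end{equation}
We can write $F=\int\exp(\bu^\top Z-|\bu|^2/2)\,d\Delta(\bu)$, where the signed measure $\Delta$ has total variation and support radius at most $C$. By the Hermite expansion, $F=\sum_jF_j$, where $F_j$ is a polynomial of degree at most $j$ and $\|F_j\|_0\le C^{j+1}/\sqrt{j!}$.

Let $J=\lceil3\ell_m\rceil$ and $P=\sum_{j\le J}F_j$. Since $J!=m^{3+o(1)}$, Lemma~\ref{lem:poly} gives $\|F-P\|_{A'}\le m^{-3/2+o(1)}$. It also gives
\[
\|P\|_{A'}\le Ce^{C\sqrt J}\big(\|F\|_{-A'}+\|F-P\|_{A'}\big).
\]
Eq.~(\ref{eq:F}) follows.
\end{proof}

\begin{lemma}\label{lem:net}
There are $d^{(1)},\ldots,d^{(N)}\in\cD$, not depending on $(\xi,\bW)$, with $\log N\le C(\log m)^{p+1}$ and the following property. For each $d\in\cD$, some $s$ satisfies $\MSPE_i(d^{(s)})\le\MSPE_i(d)+C/m$ for all $i$.
\end{lemma}

\begin{proof}
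Choose $C_1$ so that $P(|\bz_i|>C_1\sqrt{\log m})\le m^{-2}$. For $|\bz|\le C_1\sqrt{\log m}$, the two exponents inside the integrals of Eq.~(\ref{eq:bayes}) are quadratic in $\bu$, and their absolute values on $\{|\bu|\le M\}$ are at most $C_2\log m$. So both integrals are at least $m^{-C_2}$. By Taylor's theorem, both integrands are within $m^{-C_2-1}$ of polynomials in $\bu$ of degree at most $C\log m$.

By Carath\'eodory's theorem, some distribution on the ball with at most $C(\log m)^p$ atoms has the same moments as $G$ up to this degree. Using it in place of $G$ multiplies each integral by $1+O(m^{-1})$. So does moving its atoms, its weight vector and $\xi'$ to nets of mesh $m^{-C_3}$, for a large constant $C_3$. For the log-linear rules, only $\xi'$ needs to be moved. The number $N$ of resulting rules satisfies the stated bound.

Thus $d_i^{(s)}/d_i=1+O(m^{-1})$ on $\{|\bz|\le C_1\sqrt{\log m}\}$. Since $Y_i$ and the rules have bounded fourth moments, the complement contributes $O(m^{-1})$ by the Cauchy--Schwarz inequality.
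\end{proof}

We now visit the areas in turn, and weight these $N$ rules by their estimated performance in the earlier areas. Let $f(x)=\max(1+x,1/2)$, $V=\exp(C_*\sqrt{\ell_m})$ and $\varrho=1/(6V)$, where $C_*$ is a sufficiently large constant. For $i=1,\ldots,m$, define
\begin{gather*}
\pi_{is}=\frac{1}{\Phi_{i-1}}\prod_{l<i}f(\varrho r_{ls}),\qquad \Phi_{i-1}=\sum_{s=1}^N\prod_{l<i}f(\varrho r_{ls}),\\
\bar d_i=\sum_s\pi_{is}d_i^{(s)},\qquad \delta_{is}=d_i^{(s)}-\bar d_i,\\
r_{is}=2e^{z_i-\psi_i/2}\delta_{is}(z_i-\psi_i,\bw_i)-2\bar d_i(\bz_i)\delta_{is}(\bz_i)-\tfrac12\delta_{is}(\bz_i)^2.
\end{gather*}
The aggregated predictor is $\hat Y_i^{\mathrm{AG}}=\bar d_i(\bz_i)$. By Jensen's inequality, it may be averaged over orderings of the areas without affecting the bound below.

\begin{theorem}\label{thm:upper}
Under Conditions 1--3,
\[
\sup_{\xi,\bW}\Reg(\hat Y^{\mathrm{AG}})\le m^{-1}\exp\Big\{C\sqrt{\log m/\log\log m}\Big\}.
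\]
\end{theorem}

\begin{proof}
Let $E_i$ denote expectation given the areas before $i$. Put
\[
D_{is}=E_i\delta_{is}^2,\qquad \bar D_i=\sum_s\pi_{is}D_{is},\qquad
\Delta_{is}=E_i(\bar d_i-Y_i)^2-\MSPE_i(d^{(s)}).
\]
By Eq.~(\ref{eq:identity}), $E_ir_{is}=2E_i\{(Y_i-\bar d_i)\delta_{is}\}-D_{is}/2$. Since $\sum_s\pi_{is}\delta_{is}=0$, we obtain
\begin{equation}\label{eq:first}
E_ir_{is}=\Delta_{is}+D_{is}/2,\qquad \sum_s\pi_{is}E_ir_{is}=-\bar D_i/2.
\end{equation}

Next, we bound the second moment. Shifting $z_i$ by $\psi_i$ multiplies its density by at most $Ce^{C|z|}$, and $\bar d_i$ and $|\delta_{is}|$ are at most $Ce^{C|\bz|}$. Hence $E_ir_{is}^2\le CE_i(\delta_{is}^2e^{C|\bz_i|})$. Also,
\[
\delta_{is}^2\le\sum_{s'}\pi_{is'}\big(d_i^{(s)}-d_i^{(s')}\big)^2=\delta_{is}^2+\sum_{s'}\pi_{is'}\delta_{is'}^2.
\]
Applying Lemma~\ref{lem:var} to each pair $(s,s')$, we find that, for $C_*$ large enough,
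\begin{equation}\label{eq:second}
E_ir_{is}^2\le V(D_{is}+\bar D_i)+C/m.
\end{equation}

For all real $x$, we have $\log f(x)\ge x-x^2$ and $f(x)\le1+x+x^2$. Moreover, $\Phi_i/\Phi_{i-1}=\sum_s\pi_{is}f(\varrho r_{is})$. Eqs.~(\ref{eq:first}) and (\ref{eq:second}) therefore give
\begin{align*}
E_i\log f(\varrho r_{is})&\ge\varrho(\Delta_{is}+D_{is}/2)-\varrho^2(VD_{is}+V\bar D_i+C/m),\\
E_i\log(\Phi_i/\Phi_{i-1})&\le-\varrho\bar D_i/2+\varrho^2(2V\bar D_i+C/m).
\end{align*}
Since $\varrho V=1/6$, the first left-hand side exceeds the second by at least $\varrho\Delta_{is}-2C\varrho^2/m$. Sum over $i$ and take expectations. Using $\prod_if(\varrho r_{is})\le\Phi_m$ and $\Phi_0=N$, we get
\[
m\{\AMSPE(\hat Y^{\mathrm{AG}})-\AMSPE(d^{(s)})\}=\sum_iE\Delta_{is}\le6V\log N+C
\]
for every $s$. Lemma~\ref{lem:net} completes the proof.
\end{proof}

\begin{corollary}\label{cor:direct}
Under Conditions 1--3, let $d$ be $d^{\xi,0}$ or $d^{\xi,1}$ at the true $\xi$, or any rule $d_i=s_iy_i$ with constants $s_i$. Then $\AMSPE(\hat Y^{\mathrm{AG}})\le\AMSPE(d)-c$ for all large $m$, uniformly in $\xi$ and $\bW$.
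\end{corollary}

\begin{proof}
The numbers $g_i$, $(1-\tilde\gamma_i)\psi_i$ and $E(Y_i^2)$ are bounded away from zero. By Eqs.~(\ref{eq:mspe}) and (\ref{eq:direct}), the rule $d^{\xi,2}\in\cD$ improves on $d$ by a constant in every area. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:upper} uses that $E(\theta_i)$ is bounded, but not that it equals $\mu(\bW_i)$. The theorem therefore holds when the regression is misspecified. Taking $\sigma_\nu^2=0$, it also holds in the design-based sense, for arbitrary fixed and bounded $\theta_1,\ldots,\theta_m$.
\end{remark}

\subsection{A Lower Bound for Every Predictor}\label{sec:lower}

The next condition will identify $\bb$ in Sec.~\ref{sec:exact}. We state it here to show that the lower bound does not rely on degenerate covariates.

\medskip
\noindent\textit{Condition 4.} $m^{-1}\sum_i|\bW_i-\bar{\bW}|^2\ge\varsigma$, where $\varsigma\in(0,M^2/9]$ is known.

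\begin{theorem}\label{thm:lower}
Assume Conditions 1 and 3, and fix $\xi\in\Theta$. Let $a=\min_ia_i$ and $T=M\min_i\kappa_i$. Every predictor $\hat Y$, even one that uses $\xi$, satisfies
\[
\sup_{\bW}\Reg(\hat Y)\ge c\,\rho_m(a,T)=m^{-1}\exp\Big\{(2a+o(1))\sqrt{\log m/\log\log m}\Big\},
\]
where $\bW$ ranges over the covariates satisfying Conditions 2 and 4. The same bound holds for the largest excess over the Bayes risk among structural models with $G$ on $\{|\bu|\le M\}$.
\end{theorem}

\begin{proof}
We take $\bW_i=t_i\bn$ as in Sec.~\ref{sec:line}. The variable $U_i-\kappa_iM$ then has density $K_i(x,t_i)\varphi(x)$, where
\[
K_i(x,t)=\exp\{x\kappa_i(t-M)-\kappa_i^2(t-M)^2/2\}.
\]
Let $k=k_m(T)$ and $R=\lceil C_0\sqrt k\rceil$, with $C_0$ chosen below, and let $\cJ=\{j:k-4R<j\le k-3R\}$. Fix a constant $A\ge\max_ia_i$.

\medskip
\noindent\textit{Step 1: perturbations that imitate Hermite polynomials.}
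Let $\Lambda$ be the arcsine distribution on $[-M,M]$, and let $\cT_l$ be the Chebyshev polynomials. Expand $K_i(x,t)=\sum_l\Psi_{il}(x)\cT_l(t/M)$. For $l\ge1$, Rodrigues' formula and integration by parts give
\[
\Psi_{il}(x)=2\int K_i(x,t)\cT_l(t/M)\,d\Lambda(t)=\frac{2(M/2)^l}{l!}\int\partial_t^lK_i(x,t)\,d\Lambda_l(t),
\]
where $\Lambda_l$ is the distribution with density proportional to $(M^2-t^2)^{l-1/2}$. Now
\[
\partial_t^lK_i(x,t)=\kappa_i^l\sqrt{l!}\,h_l\{x-\kappa_i(t-M)\}K_i(x,t).
\]
A translation of $x$ and Lemma~\ref{lem:poly} thus give $\|\Psi_{il}\|_A\le Ce^{C\sqrt l}\alpha_l(\kappa_iM)$.

Since $K_i$ is entire in $t$, we may differentiate its expansion $j$ times at $t=M$. The standard formula for $\cT_l^{(j)}(1)$ yields
\[
\kappa_i^jh_j=\sum_{l\ge j}s_{jl}\Psi_{il},\qquad
s_{jl}=\frac{\cT_l^{(j)}(1)}{M^j\sqrt{j!}}=\frac{l}{l+j}\binom{l+j}{l-j}\frac1{\alpha_j(M)}.
\]
For $j\in\cJ$, define
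\[
\chi_j(t)=2\sum_{l=j}^{j+R}s_{jl}\cT_l(t/M),\qquad
q_{ij}(x)=\int K_i(x,t)\chi_j(t)\,d\Lambda(t)=\sum_{l=j}^{j+R}s_{jl}\Psi_{il}(x).
\]
The function $\chi_j$ does not depend on $i$, which is what allows unequal variances. We have
\[
\binom{2j+r}{r}\frac{\alpha_{j+r}(\kappa_iM)}{\alpha_j(\kappa_iM)}
=\frac{(\kappa_iM/2)^r}{r!}\prod_{n=1}^r\frac{2j+n}{\sqrt{j+n}}
\le\Big(\frac{C\sqrt{k+r}}{r}\Big)^r.
\]
For $r>R$ and large $m$, $\sqrt{k+r}\le2r/C_0$. Hence we can fix $C_0$ so large that
\begin{equation}\label{eq:imitate}
\|\kappa_i^{-j}q_{ij}-h_j\|_A\le C\sum_{r>R}\Big(\frac{C\sqrt{k+r}}{r}\Big)^re^{C\sqrt{k+r}}\le C2^{-R}.
\end{equation}

\medskip
\noindent\textit{Step 2: a family of structural models.}
Let $\epsilon_j=(\sum_i\kappa_i^{2j})^{-1/2}$. For $j\in\cJ$,
\[
\frac{\epsilon_j}{\alpha_j(M)}\le\frac{m^{-1/2}}{\alpha_j(T)}\le\frac{\alpha_k(T)}{\alpha_j(T)}\le\Big(\frac{C}{\sqrt k}\Big)^{3R},
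\qquad
\sup_{|t|\le M}|\chi_j(t)|\le\frac{2(R+1)(3k)^R}{\alpha_j(M)}.
\]
Thus $\sum_{j\in\cJ}\epsilon_j|\chi_j|\le1/2$ for large $m$. Also $\int\chi_j\,d\Lambda=0$. So, for $\omega\in[-1,1]^{\cJ}$,
\[
G_\omega=\frac12\delta_M+\frac12\Big(1+\sum_{j\in\cJ}\omega_j\epsilon_j\chi_j\Big)\Lambda
\]
is a distribution on $[-M,M]$, where $\delta_M$ is the point mass at $M$. Draw $\omega$ from the density $\prod_j\cos^2(\pi\omega_j/2)$, and then draw the $t_i$ independently from $G_\omega$.

Given $\omega$, the variable $U_i-\kappa_iM$ has density $L_{i\omega}\varphi$, where $L_{i\omega}=\int K_i(\cdot,t)\,dG_\omega(t)$. We have $\partial L_{i\omega}/\partial\omega_j=\epsilon_jq_{ij}/2$. Since $K_i(x,M)=1$, and $K_i(x,t)\le1$ for $x\ge0$,
\begin{equation}\label{eq:Lbounds}
L_{i\omega}(x)\ge1/2\ \text{ for all }x,\qquad L_{i\omega}(x)\le1\ \text{ for }x\ge0.
\end{equation}
By Eqs.~(\ref{eq:imitate}) and (\ref{eq:Lbounds}), the Fisher information about $\omega$ in all the data, in the direction of a unit vector $(u_j)$, is at most
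\[
\frac12\sum_i\Big\|\sum_ju_j\epsilon_jq_{ij}\Big\|_0^2
\le\frac12\big(1+C\sqrt R\,2^{-R}\big)^2\sum_i\sum_ju_j^2\epsilon_j^2\kappa_i^{2j}\le1.
\]
The prior for $\omega$ has information matrix $\pi^2I$. The van Trees inequality \citep{gill1995} now shows that, for any smooth real function $r(\omega)$ and any estimator $\hat r$,
\begin{equation}\label{eq:vt}
E\{\hat r-r(\omega)\}^2\ge|E\nabla r(\omega)|^2/(1+\pi^2).
\end{equation}

\medskip
\noindent\textit{Step 3: the excess MSPE in one area.}
Write $x=U_i-\kappa_iM$. As in Eq.~(\ref{eq:shiftbayes}), the Bayes predictor given $\omega$ is
\[
d_{i\omega}=B_i(\bz_i^\perp)\,e^{(a_i-b_i)x/2}\,r_{i\omega}(x),\qquad r_{i\omega}(x)=\frac{L_{i\omega}(x+b_i)}{L_{i\omega}(x)},
\]
where $B_i>0$ is free of $\omega$ and $EB_i^2\ge c$. The excess MSPE of $\hat Y_i$ is $X_i=E(\hat Y_i-d_{i\omega})^2$.

For fixed $(x,\bz_i^\perp)$, a known multiple of $\hat Y_i$ is an estimator of $r_{i\omega}(x)$ based on the other areas. Eqs.~(\ref{eq:Lbounds}) and (\ref{eq:vt}) give
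\[
X_i\ge c\sum_{j\in\cJ}\int_0^\infty\Big\{E\frac{\partial r_{i\omega}(x)}{\partial\omega_j}\Big\}^2e^{(a_i-b_i)x}\varphi(x)\,dx.
\]
The expected derivative equals
\[
\frac{\epsilon_j}2\Big\{q_{ij}(x+b_i)\,E\frac1{L_{i\omega}(x)}-q_{ij}(x)\,E\frac{L_{i\omega}(x+b_i)}{L_{i\omega}(x)^2}\Big\}.
\]
For $x\ge0$, the first expectation is at least $1$ and the second lies in $[0,4]$. So the square of this expression is at least $\epsilon_j^2\{q_{ij}(x+b_i)^2/8-4q_{ij}(x)^2\}$.

Let $\Gamma_j(s)=\int h_j^2e^{sx}\varphi\,dx$. Translate the first term, using $\varphi(x-b)=\varphi(x)e^{bx-b^2/2}$, and note that $\int_{-\infty}^{b_i}h_j^2e^{a_ix}\varphi\,dx\le C$. With Eq.~(\ref{eq:imitate}), we obtain
\[
X_i\ge\sum_{j\in\cJ}\epsilon_j^2\kappa_i^{2j}\big\{c\,\Gamma_j(a_i)-C\,\Gamma_j(a_i-b_i)-C\big\}.
\]
The translation formula for Hermite polynomials gives
\[
\Gamma_j(s)=e^{s^2/2}\sum_{l=0}^j\binom jl\frac{s^{2l}}{l!}\le e^{s^2/2+2s\sqrt j}\qquad(s\ge0).
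\]
For $s=a_i$ and $|l-a_i\sqrt j|\le j^{1/4}$, we have $\binom jl\ge cj^l/l!$. By Stirling's formula, each of these terms is at least $cj^{-1/2}e^{2a_i\sqrt j}$. Hence $\Gamma_j(a_i)\ge cj^{-1/4}e^{2a_i\sqrt j}$. This dominates the two subtracted terms, because $b_i\ge c$.

Finally, $\epsilon_j^2\sum_i\kappa_i^{2j}=1$, and $\sqrt j\ge\sqrt k-C$ on $\cJ$. Therefore
\begin{equation}\label{eq:structural}
\sum_iX_i\ge c\sum_{j\in\cJ}j^{-1/4}e^{2a\sqrt j}\ge ck^{1/4}e^{2a\sqrt k}.
\end{equation}
This proves the statement for structural models.

\medskip
\noindent\textit{Step 4: fixed covariates.}
For fixed $t_i$, the conditional mean of $Y_i$ given the data is $\exp\{\gamma_iz_i+(1-\gamma_i)\mu(t_i\bn)+\gamma_i\psi_i/2\}$. Truncating $\hat Y_i$ to lie between the values of this expression at $t_i=\pm M$ does not increase its MSPE. We may thus assume that $|\Reg(\hat Y)|\le C$ for all $t_1,\ldots,t_m$.

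The rule $(d_{i\omega})_i$ belongs to $\cD$. So Eq.~(\ref{eq:structural}) shows that the average of $\Reg(\hat Y)$ over our random covariates is at least $c\rho_m(a,T)$. Since $G_\omega\ge\Lambda/4$, the variance of $G_\omega$ is at least $M^2/8$. By Hoeffding's inequality, Condition~4 fails with probability at most $Ce^{-cm}$. Removing this event proves the theorem.
\end{proof}

\section{Exact Order of the Regret}\label{sec:exact}

In this section, we show that Theorem~\ref{thm:lower} is sharp up to a constant factor in the balanced model.

\medskip
\noindent\textit{Condition 5.} $p=1$, and $(\psi_i,\Sigma_i)=(\psi,\Sigma)$ for all $i$.
\medskip

\noindent We drop the index $i$ from $\gamma,\kappa,a,b$ and put $T=\kappa M$. Explicitly,
\[
a=\Big(1+\frac{\sigma_\nu^2}{\sigma_\nu^2+\psi}\Big)\Big(\frac1{\sigma_\nu^2+\psi}+\frac1{\beta^2\Sigma}\Big)^{-1/2},
\qquad T=M\Big(\frac{\beta^2}{\sigma_\nu^2+\psi}+\frac1\Sigma\Big)^{1/2}.
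\]

\subsection{Two Polynomial Estimates}

We will estimate $L_H$ by a rough pilot estimator plus a polynomial correction. The first lemma shows that a correction of degree about $k+\sqrt k$ is enough. The second bounds the cost of estimating it. Both hold uniformly for $a$ and $T$ in compact subsets of $(0,\infty)$.

\begin{lemma}\label{lem:tail}
Let $\Delta$ be the difference of two distributions on $[-T,T]$. Let $k=k_m(T)$ and $K=k+\lceil\sqrt k\rceil$. For fixed $A\ge0$ and large $m$,
\[
\Big\|\sum_{j>K}c_j(\Delta)h_j\Big\|_A\le k^{-\sqrt k/5}\big(\|L_\Delta\|_0+m^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Write $c_j=c_j(\Delta)$, $\alpha_j=\alpha_j(T)$ and $y=2\tau/T$, so that $c_j=\alpha_j\int y^j\,d\Delta$. Let $\tilde\cT_0=1$ and $\tilde\cT_j(y)=2\cT_j(y/2)$ for $j\ge1$, and put $u_j=\alpha_j\int\tilde\cT_j(y)\,d\Delta$. For $j\ge1$, the standard conversion formulas are
\[
y^j=\sum_{l\le j/2}\binom jl\tilde\cT_{j-2l}(y),\qquad
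\tilde\cT_j(y)=\sum_{l\le j/2}(-1)^l\frac j{j-l}\binom{j-l}ly^{j-2l}.
\]
The coefficients in the second formula are at most $\binom jl$ in absolute value. Moreover,
\[
\binom jl\frac{\alpha_j}{\alpha_{j-2l}}=\frac{(T/2)^{2l}}{l!}\prod_{n=0}^{l-1}\Big(\frac{j-n}{j-l-n}\Big)^{1/2}\le\frac{T^{2l}}{l!},
\]
because the product is largest at $j=2l$, where it equals $\binom{2l}l^{1/2}\le2^l$. Hence
\begin{equation}\label{eq:band}
|u_j|\le\sum_{l\le j/2}\frac{T^{2l}}{l!}|c_{j-2l}|,\qquad |c_j|\le\sum_{l\le j/2}\frac{T^{2l}}{l!}|u_{j-2l}|.
\end{equation}

Let $\varepsilon=\|L_\Delta\|_0+m^{-1/2}$. The first inequality gives $|u_j|\le C\varepsilon$ for all $j$. For $j>k$, the definition of $k$ gives
\[
|u_j|\le4\alpha_j\le4m^{-1/2}\{T/(2\sqrt k)\}^{j-k-1}.
\]
Together these yield $|u_j|\le C\varepsilon k^{(k+1-j)/4}$ for all $j\ge0$. The second inequality in Eq.~(\ref{eq:band}) then gives $|c_j|\le C\varepsilon k^{(k+1-j)/4}e^{T^2\sqrt k}$. By Lemma~\ref{lem:poly}, the norm in question is at most
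\[
\varepsilon e^{C\sqrt k}\sum_{r>\sqrt k}k^{-r/4}e^{C\sqrt r}\le\varepsilon k^{-\sqrt k/5}.\qedhere
\]
\end{proof}

For a distribution $H$ on $[-T,T]$, let $P_0,P_1,\ldots$ be the orthonormal polynomials for the weight $\varphi/L_H$, with positive leading coefficients. Put $\cK_H(x,y)=\sum_{j\le K}P_j(x)P_j(y)$. Then
\begin{equation}\label{eq:extremal}
\cK_H(x,x)=\sup\Big\{P(x)^2:\deg P\le K,\ \int P^2\varphi/L_H\le1\Big\}.
\end{equation}

\begin{lemma}\label{lem:trace}
For every such $H$ and every $K\ge1$,
\[
\int\cK_H(x,x)(1+e^{ax})\frac{\varphi(x)}{L_H(x)}\,dx\le CK^{1/4}e^{2a\sqrt K}.
\]
\end{lemma}

\begin{proof}
Let $\varpi=\varphi/L_H$, so that $-\varpi'/\varpi=x+g(x)$ with $|g|\le T$. Write the recurrence as $xP_j=A_{j+1}P_{j+1}+B_jP_j+A_jP_{j-1}$, with $A_j>0$ for $j\ge1$. Following \citet{cw2026}, integrate $(P_j^2\varpi)'$ and $(P_jP_{j-1}\varpi)'$ over the line. This gives
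\[
B_j=-\int gP_j^2\varpi,\qquad \frac j{A_j}=A_j+\int gP_jP_{j-1}\varpi.
\]
Thus $|B_j|\le T$ and $A_j\le\sqrt j+T$.

The integral $\int x^nP_j^2\varpi$ is the $(j,j)$ entry of the $n$-th power of the tridiagonal recurrence matrix. In absolute value, this matrix is bounded entrywise by $TI+J$, where $J$ has zero diagonal and off-diagonal entries $\sqrt j+T$. There are at most $\binom{2l}l$ nearest-neighbor paths of length $2l$ from $j$ to $j$, and none goes above $j+l$. Summing the exponential series, we get
\[
\int e^{ax}P_j^2\varpi\le e^{aT}\sum_{l\ge0}\frac{\{a(\sqrt{j+l}+T)\}^{2l}}{(l!)^2}.
\]
For $l>2ea\sqrt j$, the $l$-th term is at most $\{1/2+ea(l^{-1/2}+T/l)\}^{2l}$, so these terms sum to at most $C$. For the other terms, $a(\sqrt{j+l}+T)\le s$, where $s=a(\sqrt j+ea+T)$. Their sum is at most
\[
\sum_{l\ge0}\frac{s^{2l}}{(l!)^2}=\frac1\pi\int_0^\pi e^{2s\cos t}\,dt\le\frac{Ce^{2s}}{\sqrt{1+s}}\le C(1+j)^{-1/4}e^{2a\sqrt j}.
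\]
Summing over $j\le K$, and adding $\int\cK_H(x,x)\varpi=K+1$, proves the lemma.
\end{proof}

\subsection{A Polynomially Corrected EB Predictor}

Split the areas uniformly at random into $\cI_0,\cI_1,\cI_2,\cI_3$, with fixed sizes within one of $m/4$. We build a function $\hat d$ from the first three groups.

\begin{itemize}
\item[1)] From the sample means, variances and covariance in $\cI_0$, with divisor $|\cI_0|$, compute
\[
\tilde\beta=\frac{s_{zw}}{\max(s_{ww}-\Sigma,\varsigma)},\qquad \tilde\beta_0=\bar z-\tilde\beta\bar w,\qquad \tilde\sigma_\nu^2=s_{zz}-\tilde\beta s_{zw}-\psi.
\]
Let $\hat\xi$ be a nearest point of $\Theta$ to $(\tilde\beta_0,\tilde\beta,\tilde\sigma_\nu^2)$. Obtain $\hat\gamma,\hat\kappa,\hat b$ and $\hat U=\hat U(z,w)$ by substituting $\hat\xi$ for $\xi$. Put
\[
\hat T=\hat\kappa M+1/\log m,\qquad \hat k=k_m(\hat T),\qquad K=\hat k+\lceil\hat k^{1/2}\rceil.
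\]

\item[2)] For $j\le3\hat k$, let $\hat c_j$ be the mean of $h_j(\hat U_i)$ over $\cI_1$. Let $\tilde H$ minimize $\sum_{j\le3\hat k}\{\hat c_j-c_j(H)\}^2$ over distributions $H$ on $[-\hat T,\hat T]$. The pilot estimator is $\tilde L=L_{\tilde H}$.

\item[3)] Correct the pilot estimator by setting
\[
\hat L(x)=\tilde L(x)+\frac1{|\cI_2|}\sum_{i\in\cI_2}\frac{\cK_{\tilde H}(x,\hat U_i)}{\tilde L(\hat U_i)}-\int\cK_{\tilde H}(x,y)\varphi(y)\,dy.
\]

\item[4)] Let $\hat r(x)$ be $\hat L(x+\hat b)/\hat L(x)$ truncated to $[0,e^{\hat b\hat T}]$, with $\hat r(x)=0$ if $\hat L(x)\le0$. Put
\[
\hat d(z,w)=\exp\{\hat\gamma z+(1-\hat\gamma)\hat\beta_0+\hat\gamma\psi/2\}\,\hat r(\hat U).
\]
\end{itemize}
The corrected predictor $\hat Y_i^{\mathrm{PC}}$ is the average of $\hat d(z_i,w_i)$ over all splits with $i\in\cI_3$.

\begin{theorem}\label{thm:exact}
Under Conditions 1--5, for every $\xi\in\Theta$,
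\[
c\,\rho_m(a,T)\le\inf_{\hat Y}\sup_{\bW}\Reg(\hat Y)\le\sup_{\bW}\Reg(\hat Y^{\mathrm{PC}})\le C\,\rho_m(a,T).
\]
If $\Theta$ is a single point, Condition 4 can be dropped.
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm:lower}. For the last, we use two standard facts. A polynomial $P$ of degree at most $j$ satisfies
\begin{equation}\label{eq:hyper}
\|P\|_{L^q(\varphi)}\le(q-1)^{j/2}\|P\|_0\qquad(q\ge2)
\end{equation}
\citep[Theorem 5.10]{janson1997}. Also, the expectation of a continuous convex function of a sample mean is no larger under sampling without replacement than with replacement \citep[Theorem 4]{hoeffding1963}. Put $k=k_m(T)$, and fix a constant $A\ge a+T+1$.

\medskip
\noindent\textit{Step 1: reduction.}
Let $H_s$ be the empirical distribution of the $\kappa t_i$ over $\cI_s$, and put $L=L_{H_3}$. Let $d^*$ be the Bayes predictor in Eq.~(\ref{eq:shiftbayes}) for $H_3$. Let $\mathbb{P}_3$ be the average of the laws of $\bz_i$ over $\cI_3$.

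By Jensen's inequality, $\AMSPE(\hat Y^{\mathrm{PC}})$ is at most the expected average MSPE of $\hat d$ over $\cI_3$. For each $d\in\cD$, $\AMSPE(d)$ equals the expected average MSPE of $d$ over $\cI_3$, which is at least that of $d^*$. Since $\hat d$ does not use the data in $\cI_3$,
\begin{equation}\label{eq:reduce}
\Reg(\hat Y^{\mathrm{PC}})\le E\int(\hat d-d^*)^2\,d\mathbb{P}_3.
\end{equation}
Both functions lie in $[0,Ce^{|z|}]$, so the integral is at most $C$. We may therefore discard events of probability $O(m^{-1})$.

\medskip
\noindent\textit{Step 2: the parameters and the split.}
Define
\[
\delta=|\hat\xi-\xi|+\|L_{H_1}-L\|_A+\|L_{H_2}-L\|_A.
\]
We claim that $E\delta^4\le Cm^{-2}$. The means of $z,w,z^2,w^2,zw$ over $\cI_0$ have fourth central moments $O(m^{-2})$. Indeed, each is the mean of a simple random sample of bounded numbers plus a mean of conditionally independent centered errors. By Condition~4, the moment estimator equals $\xi$ at the expectations of these five means, and it is Lipschitz near them. Projection onto $\Theta$ at most doubles the error and keeps it bounded. Hence $E|\hat\xi-\xi|^4\le Cm^{-2}$. This is the only use of Condition~4.

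Similarly, $L_{H_s}(x)$ is the mean of a simple random sample of numbers in $[0,e^{T|x|}]$. So $E\{L_{H_s}(x)-L(x)\}^4\le Cm^{-2}e^{4T|x|}$, and Minkowski's inequality proves the claim.

We now condition on the split and on the data in $\cI_0$. By Markov's inequality, we may assume $\delta\le m^{-1/5}$. Then $T\le\hat T\le T+2/\log m$. It follows that $\alpha_{k+2}(\hat T)\le2\alpha_{k+2}(T)<m^{-1/2}$, and hence $k\le\hat k\le k+1$.

Outside $\cI_0$, the $\hat U_i$ are independent and normal, with mean $\kappa t_i+O(\delta)$ and variance $1+O(\delta)$. Let $L_s\varphi$ be their average density over $\cI_s$. Differentiating the normal density in its mean and variance gives $\|L_s-L_{H_s}\|_A\le C\delta$. Therefore
\begin{equation}\label{eq:close}
\|L_s-L\|_A\le C\delta,\qquad s=1,2.
\end{equation}

\medskip
\noindent\textit{Step 3: the pilot estimator.}
Let $q=\tilde L-L$. The distribution $H_3$ is a competitor in the definition of $\tilde H$, and $\sum_{j>3\hat k}\hat T^{2j}/j!=m^{-3+o(1)}$. By Parseval's identity and Eq.~(\ref{eq:close}),
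\[
\|q\|_0\le2|\hat c-E\hat c|+C\delta+m^{-1},
\]
where $\hat c=(\hat c_j)_{j\le3\hat k}$. For these $j$, Lemma~\ref{lem:poly} and Eq.~(\ref{eq:hyper}) give
\[
\int h_j^2L_1\varphi\le\|h_j\|_T^2+C3^j\delta\le e^{C\sqrt k},\qquad \int h_j^4L_1\varphi\le C7^{2j}\le m^{o(1)}.
\]
Consequently, $E|\hat c-E\hat c|^2\le e^{C\sqrt k}/m$ and $E|\hat c-E\hat c|^4\le m^{-2+o(1)}$.

Let $q_+$ be the part of the Hermite series of $q$ above degree $K$. The second moment bound and Lemma~\ref{lem:tail}, applied with $\hat T$, give
\begin{equation}\label{eq:qplus}
E\|q_+\|_A^2\le\delta^2+m^{-1}.
\end{equation}
The fourth moment bound gives $P(\|q\|_0>m^{-1/6})=O(m^{-1})$. We now condition on the data in $\cI_1$ as well, and assume $\|q\|_0\le m^{-1/6}$.

\medskip
\noindent\textit{Step 4: the correction.}
Let $P$ be a polynomial of degree at most $K$. H\"older's inequality, Eq.~(\ref{eq:hyper}) and Lemma~\ref{lem:poly} give
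\begin{align}
\int P^2\Big(\Big|\frac1L-\frac1{\tilde L}\Big|+\Big|\frac{L_2}{\tilde L^2}-\frac1{\tilde L}\Big|\Big)\varphi
&\le C\|P\|_{L^8(\varphi)}^2(\|q\|_0+\delta)\notag\\
&\le C7^Km^{-1/6}\|P\|_0^2\le\frac12\int P^2\frac\varphi{\tilde L}.\label{eq:equiv}
\end{align}
By Eq.~(\ref{eq:extremal}), this implies $\cK_{\tilde H}(x,x)\le\frac32\cK_{H_3}(x,x)$. Taking $P=\cK_{\tilde H}(x,\cdot)$ in Eq.~(\ref{eq:equiv}), we also get
\[
\operatorname{Var}\hat L(x)\le\frac1{|\cI_2|}\int\cK_{\tilde H}(x,y)^2\frac{L_2(y)\varphi(y)}{\tilde L(y)^2}\,dy\le\frac Cm\cK_{\tilde H}(x,x).
\]

Let $\Pi$ be the orthogonal projection in $L^2(\varphi/\tilde L)$ onto the polynomials of degree at most $K$. Then $E\hat L=\tilde L+\Pi(L_2-\tilde L)$. Since $q-q_+$ is such a polynomial,
\[
E\hat L-L=q_++\Pi(L_2-L-q_+).
\]
For any $F$, the Cauchy--Schwarz inequality gives $\{\Pi F(x)\}^2\le C\cK_{\tilde H}(x,x)\|F\|_A^2$. Combining these bounds with Eq.~(\ref{eq:close}), we find that
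\[
E\{\hat L(x)-L(x)\}^2\le2q_+(x)^2+C\cK_{H_3}(x,x)\big(m^{-1}+\delta^2+\|q_+\|_A^2\big).
\]
Since $\sqrt K\le\sqrt k+1$, Lemma~\ref{lem:trace} now yields
\begin{equation}\label{eq:Lrisk}
E\int(\hat L-L)^2(1+e^{ax})\frac\varphi L\,dx\le Ck^{1/4}e^{2a\sqrt k}\big(m^{-1}+\delta^2+\|q_+\|_A^2\big).
\end{equation}

\medskip
\noindent\textit{Step 5: return to the original scale.}
Let $r(x)=L(x+\hat b)/L(x)$, which lies in $[0,e^{\hat b\hat T}]$. Let $d^\dagger$ be $\hat d$ with $r$ in place of $\hat r$. Since $\log L$ is $T$-Lipschitz, $|\log d^\dagger-\log d^*|\le C\delta(1+|\bz|)$. Hence $\int(d^\dagger-d^*)^2\,d\mathbb{P}_3\le C\delta^2$.

Next, $\int(\hat d-d^\dagger)^2\,d\mathbb{P}_3\le C\int(\hat r-r)^2(x)\,g(x)\,dx$, where $g$ is the density of $\hat U$ under the measure $e^{2\hat\gamma z}\,d\mathbb{P}_3$. The function $g$ is an average over $\cI_3$ of bounded multiples of normal densities, with means $\kappa t_i+a-b+O(\delta)$ and variance $1+O(\delta)$. Since $\delta(\log m)^2\le1$,
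\[
g(x)\le Ce^{(a-b)x}L(x)\varphi(x)\qquad\text{for }|x|\le\log m.
\]
The remaining values of $x$ contribute $O(m^{-1})$, because $\hat r-r$ is bounded.

Write $D=\hat L-L$. For every $x$,
\[
|\hat r(x)-r(x)|\le C\{|D(x+\hat b)|+|D(x)|\}/L(x).
\]
If $|D(x)|\le L(x)/2$, this follows by subtracting the two ratios. Otherwise it holds because the left-hand side is bounded. In the term containing $D(x+\hat b)$, translate $x$ by $\hat b$. We have $L(x-\hat b)\ge cL(x)$, and, for $|x|\le\log m+C$,
\[
e^{(a-b)(x-\hat b)}\varphi(x-\hat b)\le Ce^{ax}\varphi(x).
\]
In the other term, use $e^{(a-b)x}\le1+e^{ax}$. We conclude that
\[
\int(\hat d-d^*)^2\,d\mathbb{P}_3\le C\int(\hat L-L)^2(1+e^{ax})\frac\varphi L\,dx+C(\delta^2+m^{-1}).
\]
Now take expectations, using Eq.~(\ref{eq:Lrisk}), then Eq.~(\ref{eq:qplus}), and then $E\delta^2\le C/m$. By Eq.~(\ref{eq:reduce}), $\Reg(\hat Y^{\mathrm{PC}})\le C\rho_m(a,T)$.
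\end{proof}

\subsection{Empirical Bayes Estimation of Lognormal Means}

The model contains the exponential case of the problem studied by \citet{kpt2026}.

\begin{corollary}\label{cor:means}
Fix $a,T>0$. Let $\tau_1,\ldots,\tau_m$ be independent draws from an unknown distribution $H$ on $[-T,T]$, and observe independent $U_i\sim N(\tau_i,1)$. With $k=k_m(T)$,
\[
\inf_{\hat Y}\sup_H\sum_{i=1}^m\Big[E(\hat Y_i-e^{a\tau_i})^2-E\operatorname{Var}(e^{a\tau_i}\mid U_i)\Big]\asymp k^{1/4}e^{2a\sqrt k}.
\]
\end{corollary}

\begin{proof}
Take $\Theta=\{(0,a,0)\}$, $M=T$, $\psi=2a^2$ and $\Sigma=2$. Then $\kappa=1$, $\gamma=0$ and $Y_i=e^{aW_i}$. The data consist of $U_i\sim N(W_i,1)$ and the independent noise $\bz_i^\perp$, which can be averaged out of any predictor without increasing its MSPE. The lower bound is the structural part of Theorem~\ref{thm:lower}. The upper bound follows from Theorem~\ref{thm:exact} and Remark~\ref{rem:oracle}.
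\end{proof}

\section{Discussion}\label{sec:dis}

On average over many areas, one need not choose between functional and structural models. A single predictor does asymptotically as well as the best structural predictor, whatever the true covariates are, and it improves on the direct estimator by a fixed margin. The unavoidable excess MSPE is $m^{-1}$ times a factor whose logarithm has order $\sqrt{\log m/\log\log m}$. Hence a predictor that approaches the oracle cannot have the usual second-order MSPE expansion with a term that is uniformly $O(m^{-1})$.

Eq.~(\ref{eq:shiftbayes}) explains the rate. Prediction at $U_i=x$ requires the density of $U$ at $x+b$, where observations are exponentially rarer. That density behaves like a free function up to $x\approx2\sqrt k$, and the areas near this point produce the factor $e^{2a\sqrt k}$.

The results have limits. They concern the average MSPE, and do not promise an improvement in each area. The bounds are asymptotic, their constants are not evaluated, and we have not run simulations. The aggregated predictor uses too many rules to be practical, although the corrected predictor needs, for each split, only a convex moment fit and a polynomial projection. For unequal variances or several covariates, we have not matched the constants in the exponents of Theorems~\ref{thm:upper} and \ref{thm:lower}. Finding that constant, and the exact order for unbounded log-covariates, remain open.

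\end{document}
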